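\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[round]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\N}{\mathcal N}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\partitle}[1]{\smallskip\noindent\textbf{#1.}}

\title{Certified Minimax Unlearning without Convexity:\\ Optimal Generalization Rates and Deletion Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the optimal generalization rate of $(\epsilon,\delta)$-certified unlearning for smooth nonconvex-nonconcave minimax models of dimension $d$. Training is unrestricted. The unlearning algorithm may keep the whole training set, store $M$ further bits and evaluate the loss $M$ times, where $M$ ranges from polynomial to $2^{\Omega(d)}$. After $m\ge\log M$ of the $n$ samples are deleted, the optimal strong primal-dual risk is $\Theta(\min\{1,\sqrt{dm/(n\log M)}\})$. This separates minimax from standard statistical learning. At the statistical accuracy $\sqrt{d/n}$, a nonconvex minimization model can forget $\widetilde\Omega(\sqrt{n/d})$ samples with no update, while a minimax model can forget only $\Theta(\log M)$. The weak primal-dual risk has the same rate when $\delta\le m/n$, and for larger $\delta$ it depends polynomially on $\delta$. The same lower-bound method applies to strongly-convex-strongly-concave losses with sub-Gaussian gradients. There we show that the deletion capacity $n/d^{1/4}$ is optimal, up to logarithmic factors, among all bounded-memory algorithms that do not access the retained data.
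\end{abstract}

\section{Introduction}
Generative adversarial networks, robust training and several reinforcement learning methods fit a model by solving a two-player game on user data. When users withdraw their data, certified unlearning asks for a model that is distributed almost as if those data had never been collected, at a cost well below that of retraining. The \emph{deletion capacity} is the number of samples that can be removed in this way while the population risk stays below a target $\gamma$.

\citet{sekhari} obtained capacity of order $n/d^{1/4}$ for convex standard statistical learning (STL), that is, for minimization. \citet{liu} introduced certified unlearning for minimax models and gave the same order for convex-concave losses, measuring accuracy by the weak and strong primal-dual (PD) risks. Their work suggests that the second player costs nothing. They close with two problems: to treat nonconvex-nonconcave losses, and to decide whether $n/d^{1/4}$ is tight.

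Both problems call for lower bounds against algorithms that prepare for deletions during training and then read the request. Lower bounds from differential privacy (DP) do not apply to such algorithms. We prove lower bounds that do, together with matching upper bounds. Table~\ref{tab} summarizes them.

\begin{table}[ht]
\centering\small
\caption{\it Summary of Results. NC is nonconvex or nonconcave, and (S)C is (strongly) convex or concave. The accuracy $\gamma$ is constant in the last three rows. Tildes hide powers of $\log M$, $\log n$, $\log(1/\delta)$ and $1/\epsilon$.}
\label{tab}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|c|c|}\hline
Model & Setting & Source & Risk & Deletion capacity\\ \hline
STL & NC & \citet{mt} & Excess & $\widetilde\Omega(\gamma n/d)$\\
Minimax & NC-NC & \textbf{Theorem~\ref{thm:cap}} & Strong PD & $\Theta(\gamma^2n\log M/d)$\\
Minimax & NC-NC & \textbf{Theorem~\ref{thm:cap}} & Weak PD & $\widetilde\Theta(\gamma\max\{\gamma,\sqrt\delta\}\,n/d)$\\ \hline
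STL & (S)C, Lipschitz & \citet{sekhari} & Excess & $\widetilde\Omega(n/d^{1/4})$\\
Minimax & (S)C-(S)C, Lipschitz & \citet{liu}; Remark~\ref{rem:joint} & Both PD & $\widetilde\Omega(n/d^{1/4})$\\
Minimax & SC-SC, sub-Gaussian & \textbf{Theorem~\ref{thm:sc}} & Both PD & $\widetilde\Theta(n/d^{1/4})$\\ \hline
\end{tabular}
\end{table}

The contributions are the following.
\begin{itemize}
\item \emph{Optimal generalization:} Our main result, Theorem~\ref{thm:main}, gives the optimal strong PD risk without convexity up to absolute constants, including its dependence on the budget $M$. The lower bound allows full access to the retained data.
\item \emph{Separation from STL:} The price of deletion is linear in $m/n$ for minimization and of order $\sqrt{m/n}$ for minimax models. Keeping the statistical rate requires a budget exponential in $\min\{m,d\}$.
\item \emph{Weak versus strong risk:} The two risks have the same optimal rate for small $\delta$. For large $\delta$, one sample from an entropy-regularized equilibrium achieves a smaller weak risk, and its dependence on $1/\sqrt\delta$ is necessary.
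\item \emph{Optimality of the exponent $1/4$:} For strongly-convex-strongly-concave losses with sub-Gaussian gradients, $\widetilde O(d^2)$ bits give capacity $\widetilde\Omega(n/d^{1/4})$. No algorithm that keeps only $M$ bits exceeds $O(n(\log M)^{5/4}/d^{1/4})$.
\end{itemize}

\section{Related work}
\partitle{Unlearning algorithms} Exact methods often train on subsets of the data, so that a deletion leaves some trained component valid \citep{sisa,ullah}. Algorithm~\ref{alg:select} is of this kind, and its interest is that it cannot be improved. Approximate methods often take a Newton step and use noise to hide its error \citep{guo,sekhari,liu}. Algorithm~\ref{alg:newton} combines this with propose-test-release \citep{dworklei} and resilience \citep{scv}, a pairing used for private estimation by \citet{lko}.

\partitle{Limits of unlearning} \citet{hc} determine the deletion capacity of algorithms that use no side information. \citet{rkl} nearly determine the optimal risk for strongly convex minimization when storage and computation are unlimited. \citet{space} prove space lower bounds for realizability testing, and \citet{rss} prove memorization lower bounds for given learners. Our bounds range over all learners that generalize. \citet{bcch} show that finding a stationary point of a min-max problem takes exponentially many queries. Their result concerns training, which is free in our model.

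\partitle{Private games} Private equilibrium computation is studied by \citet{hru} and \citet{bgm}, among others. Our hard game is a synthetic-data problem. It draws on reconstruction attacks \citep{dn} and on the use of unforgeable records by \citet{dnrrv}. We handle the stored state with the multi-instance method \citep{ik,cglq}.

\section{Preliminaries and Baseline Solution}
Throughout, $0<\epsilon\le1$, $0<\delta\le1/32$ and $1\le m\le n/2$. The letters $c,C$ denote positive absolute constants, and logarithms are natural.

\subsection{Minimax Learning}
For a loss $f(w,v;z)$ with $w,v\in\R^d$, let $F(w,v)=\E_{z\sim\D}f(w,v;z)$, and let $F_S$ be the average over a dataset $S=(z_1,\dots,z_n)$. The variable $w$ minimizes and $v$ maximizes. The next assumption is that of \citet{liu}, normalized and with convexity and concavity removed.

\begin{assumption}\label{ass:nc}
Both variables range over the unit ball of $\R^d$. For every $z$, the function $f(\cdot\,;z)$ and its derivatives of orders $1,2,3$ are bounded by $1$ in norm.
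\end{assumption}

Such a game need not have a saddle point, so we allow mixed strategies. For probability measures $\mu,\nu$, extend $F$ bilinearly and put
\[
\Gap(\mu,\nu)=\max_vF(\mu,v)-\min_wF(w,\nu).
\]

\begin{definition}[\textbf{Population Primal-Dual Risk}]
A random output $(\mu,\nu)$ has weak PD risk $\Gap(\E\mu,\E\nu)$ and strong PD risk $\E\Gap(\mu,\nu)$. Expectations are over the data and the algorithms.
\end{definition}

For point masses these are the risks used by \citet{liu}. Since $\Gap$ is convex, the weak risk is at most the strong risk. Drawing one pair $(w,v)$ from $\mu\otimes\nu$ preserves the weak risk, so our weak-risk results hold equally for ordinary parameter vectors.

\subsection{$(\epsilon,\delta)$-Certified Machine Unlearning}
A \emph{scheme} consists of two randomized algorithms, both of which know the parameters $n$ and $m$. The learner maps a dataset to a state $T(S)\in\{0,1\}^M$, which includes the trained model. The unlearner receives the state and a request, consisting of a set $U\subseteq[n]$ and the records it indexes, and outputs a model. We write $S\setminus U$ for the retained data.

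Write $X\approx_{\epsilon,\delta}Y$ if $\Pr[X\in O]\le e^\epsilon\Pr[Y\in O]+\delta$ for all events $O$, and likewise with $X$ and $Y$ exchanged.

\begin{definition}[\textbf{Certified Unlearning}, \citealp{sekhari}]
A scheme is $(\epsilon,\delta)$-certified if $X\approx_{\epsilon,\delta}Y$ for every admissible loss, every $S$ of size $n$ and every $|U|\le m$. Here $X$ is the output after training on $S$ and unlearning $U$, and $Y$ is the output after training on $S\setminus U$ and unlearning the empty set.
\end{definition}

\begin{definition}[\textbf{Optimal Risk and Deletion Capacity}]
Let $R^w(m)$ be the infimum, over certified schemes, of the worst weak PD risk over admissible $f$ and $\D$ and fixed sets $|U|\le m$, with $S\sim\D^n$. The deletion capacity $m^w_\gamma$ is the largest $m\le n/2$ with $R^w(m)\le\gamma$. Define $R^s$ and $m^s_\gamma$ in the same way with the strong risk.
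\end{definition}

Requiring accuracy only for fixed $U$ makes the lower bounds stronger. We also prove the upper bounds for requests that depend on $S$.

\subsection{Baseline Solution: Minimization via the Exponential Mechanism}
Fix a $1/n$-net $\N$ of the unit ball with $|\N|\le(3n)^d$. Assumption~\ref{ass:nc} gives
\begin{equation}\label{eq:sens}
\|F_S-F_{S\setminus U}\|_\infty\le2m/n.
\end{equation}

\begin{proposition}[\citealp{mt}]\label{prop:stl}
Suppose that $f$ satisfies Assumption~\ref{ass:nc} and does not depend on $v$. Draw $w\in\N$ with probability proportional to $\exp(-F_S(w)/\tau)$, where $\tau=4m/(n\epsilon)$, and ignore all requests. This scheme is $(\epsilon,0)$-certified and has excess population risk $O(\sqrt{d/n}+dm\log n/(n\epsilon))$.
\end{proposition}

Indeed, by \eqref{eq:sens} each probability changes by a factor of at most $e^\epsilon$. The expected empirical excess risk on $\N$ is at most $\tau\log|\N|$, and uniform convergence adds $O(\sqrt{d/n})$.

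\section{Certified Minimax Unlearning for Nonconvex-Nonconcave Loss Functions}\label{sec:nc}
In this section $f$ is any loss satisfying Assumption~\ref{ass:nc}, given as a black box. The learner has unlimited access to it. The unlearner receives the \emph{entire dataset} in addition to the state and the request. It may make $M$ queries, each returning the value and derivatives of $f$ at a chosen $(w,v;z)$. Its other computation is free. We assume
\begin{equation}\label{eq:range}
(nd\log(1/\delta))^C\le M\le2^{cd}
\end{equation}
for a sufficiently large $C$ and a sufficiently small $c$. The upper end is natural, since training from scratch already takes $2^{\Omega(d)}$ queries.

\subsection{Intuition for the Square-Root Rate}
A minimizer only has to find one good point. An equilibrium may have to reproduce many parts of the data at once. Consider a generator that must cover $J$ modes, each described by about $d$ bits. If it gets a constant fraction of these bits wrong, a critic of dimension $d$ gains about $1/\sqrt J$. Yet each bit is determined by only a $1/(Jd)$ fraction of the data. A request of size $m$ can therefore decide about $Jdm/n$ bits of one mode.

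We arrange that the learner has no information about those bits, by giving it records for both of their values. We also make valid generator parameters hard to find. The unlearner can then do little more than choose among parameters prepared in training, and such a choice conveys $O(\log M)$ bits. It fails once $Jdm/n$ exceeds a multiple of $\log M$, which corresponds to a risk of $1/\sqrt J\approx\sqrt{dm/(n\log M)}$.

\subsection{Proposed Algorithms}
Algorithm~\ref{alg:select} prepares many models and returns one that the request does not touch. Algorithm~\ref{alg:logit} samples from a logit equilibrium \citep{mp}. We write $H$ for Shannon entropy.

\begin{algorithm}[ht]
\caption{Unlearning by selection}\label{alg:select}
Let $K=\min\{n,\lfloor n\log M/(8m)\rfloor\}$ and $Q=\lceil M^{1/4}\log(n/\delta)\rceil$.

\textbf{Learning.} Draw $Q$ independent lists, each consisting of $K$ independent uniform indices of the dataset. Store each list together with two uniform distributions on $K$-tuples from $\N$ whose gap on the listed records is at most $C\sqrt{d/K}$. Choose them by a fixed rule that depends only on those records.

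\textbf{Unlearning.} Output the pair of the first list that avoids $U$. If there is none, output the first pair.
\end{algorithm}

\begin{algorithm}[ht]
\caption{Sampling from a regularized equilibrium}\label{alg:logit}
Let $\tau=\sqrt8\,m/(n\sqrt{\epsilon\delta})$.

\textbf{Learning.} Compute the saddle point $(\mu_S,\nu_S)$ of $F_S(\mu,\nu)-\tau H(\mu)+\tau H(\nu)$ over distributions on $\N$. Store one draw $(w,v)\sim\mu_S\otimes\nu_S$.

\textbf{Unlearning.} Output $(w,v)$.
\end{algorithm}

\subsection{Analysis and Matching Lower Bounds}
The proofs are in Appendix~\ref{app:nc}.

\partitle{Certified Unlearning Guarantee} Let $\mathcal J(P,P')=\mathrm{KL}(P\|P')+\mathrm{KL}(P'\|P)$.

\begin{lemma}[\textbf{Closeness Upper Bound}]\label{lem:close}
For $|U|\le m$ we have $\mathcal J(\mu_S\otimes\nu_S,\ \mu_{S\setminus U}\otimes\nu_{S\setminus U})\le8m^2/(n\tau)^2$.
\end{lemma}

\begin{theorem}[\textbf{Certification}]\label{thm:cert}
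Algorithm~\ref{alg:select} is $(0,\delta)$-certified and Algorithm~\ref{alg:logit} is $(\epsilon,\delta)$-certified. Both store at most $M$ bits. Neither uses the loss or the retained data during unlearning.
\end{theorem}

\partitle{Generalization Guarantee} The following is our main result.

\begin{theorem}[\textbf{Optimal Population Primal-Dual Risk}]\label{thm:main}
Under Assumption~\ref{ass:nc} and \eqref{eq:range}, put $\eta=dm/(n\log M)$. Then
\begin{align*}
c\min\{1,\sqrt\eta\}&\le R^s(m)\le C\Big(\sqrt{d/n}+\sqrt\eta\Big),\\
c\min\Big\{1,\sqrt\eta,\frac{\eta}{\sqrt\delta}\Big\}&\le R^w(m)\le C\Big(\sqrt{d/n}+\min\Big\{\sqrt\eta,\frac{dm\log n}{n\sqrt{\epsilon\delta}}\Big\}\Big).
\end{align*}
The upper bounds also hold when $U$ is an arbitrary function of $S$. In particular, $R^s(m)=\Theta(\min\{1,\sqrt\eta\})$ for $m\ge\log M$. The same holds for $R^w(m)$ if also $\delta\le m/n$.
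\end{theorem}

\partitle{Deletion Capacity} Inverting these rates gives the capacity at each accuracy.

\begin{theorem}[\textbf{Deletion Capacity}]\label{thm:cap}
In the same setting, for $C\sqrt{d/n}\le\gamma\le c$,
\[
m^s_\gamma=\Theta\Big(\frac{\gamma^2n\log M}{d}\Big),\qquad
m^w_\gamma=\widetilde\Theta\Big(\frac{\gamma\max\{\gamma,\sqrt\delta\}\,n}{d}\Big).
\]
If $\delta\le\gamma^2$, then $m^w_\gamma=\Theta(m^s_\gamma)$.
\end{theorem}

Take $\gamma=C\sqrt{d/n}$, $\delta\le1/n$ and a polynomial budget. Both capacities are then $\Theta(\log M)$, which is logarithmic. At the same accuracy, Proposition~\ref{prop:stl} supports about $\epsilon\sqrt{n/d}/\log n$ deletions for minimization. Thus its rate has no analogue for games, even if the algorithm may read the request and all of the data.

\section{Certified Minimax Unlearning for Strongly-Convex-Strongly-Concave Loss Functions}\label{sec:sc}
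Retraining is now cheap, and the constraint is storage. As in \citet{sekhari} and \citet{liu}, the unlearner receives only the state and the request. We place no limit on its computation. Outputs are points $x=(w,v)\in\R^{2d}$.

\begin{assumption}\label{ass:sc}
For every $z$, the loss is $1$-strongly-convex-$1$-strongly-concave on $\R^{2d}$, its gradient is $3$-Lipschitz, its Hessian is $1$-Lipschitz, and $\|\nabla f(0;z)\|\le d$. At the population saddle point $x^*$,
\[
\E_{z\sim\D}\exp\langle u,\nabla f(x^*;z)\rangle\le\exp(\|u\|^2/2)\quad\text{for all }u.
\]
\end{assumption}

The bound at the origin serves only to encode numbers. The last condition holds for gradients of norm at most $1$, and also for standard Gaussian gradient noise. It restricts the populations on which accuracy is required. The certificate must still hold for every dataset.

For a set $I$ of records, let $G_I=(\nabla_wF_I,-\nabla_vF_I)$, and let $DG_I$ be its Jacobian. Put
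\[
\Lambda=\lceil3\epsilon^{-1}\log(3/\delta)\rceil,\qquad t=(4\Lambda+3)m,\qquad \rho=C\sqrt{\log n}\,\big(\sqrt{d/n}+t/n\big).
\]
A \emph{witness} for a dataset is a point $a$ with $\|a\|\le d$ together with a set $E$ of its indices. We require $\|G_I(a)\|\le\rho$ for every set $I$ of at least $n-t$ of its indices that avoids $E$. Let $s(S)$ be the least size of $E$ in a witness. Below, $\xi_1,\xi_2\in[-\Lambda,\Lambda]$ are independent copies of the noise in fact (F3) of Appendix~\ref{app:facts}.

\begin{algorithm}[ht]
\caption{Tested Newton unlearning}\label{alg:newton}
\textbf{Learning.} Find a witness $(a,E)$ with $|E|=s(S)$. Store $|S|$, $s(S)$, $a$, $G_S(a)$ and $DG_S(a)$.

\textbf{Unlearning.} Obtain $g=G_{S\setminus U}(a)$ and $\Gamma=DG_{S\setminus U}(a)$ by subtracting the deleted records. If $s(S)+m\xi_1>\Lambda m$, output $0$. If $\|g\|+7\rho\xi_2>7\rho(\Lambda+1)$, output $0$. Otherwise output $a-\Gamma^{-1}g$ plus isotropic Gaussian noise of standard deviation $\sigma=2400\Lambda^2\rho^2\epsilon^{-1}\sqrt{2\log(4/\delta)}$.
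\end{algorithm}

\begin{theorem}\label{thm:sc}
Let Assumption~\ref{ass:sc} hold.
\begin{enumerate}
\item[(a)] \textbf{Certification and risk:} If $n\ge d^2$ and $m\le n/(14\Lambda)$, then Algorithm~\ref{alg:newton} is $(\epsilon,\delta)$-certified, stores $O(d^2\log n)$ bits, and has strong P D risk $\widetilde O(d/n+dm^4/n^4)$. Requests that depend on $S$ add $\widetilde O(m^2/n^2)$.
\item[(b)] \textbf{Lower bound:} If $2\le M\le2^{d-6}$, then $R^w(m)\ge c\,dm^4/(n^4\log^5M)$.
\item[(c)] \textbf{Deletion capacity:} Let $\gamma$ be a constant and $Cd^2\log n\le M\le2^{d-6}$. If $n\ge d^2$ and the term $\widetilde O(d/n)$ in (a) is at most $\gamma/2$, then both capacities are $\widetilde\Theta(n/d^{1/4})$.
\end{enumerate}
\end{theorem}

\begin{remark}[Scope]\label{rem:scope}
Part (c) concerns the sub-Gaussian class and fails for the smaller class of $O(1)$-Lipschitz losses. There $O(1/\gamma)$ records suffice for training, so selection among short lists, as in Algorithm~\ref{alg:select}, gives capacity $\Omega(\gamma n)$. Part (b) does hold for $O(1)$-Lipschitz losses when $m\le n/d$. In both versions of (b), a hard record is longer than the state.
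\end{remark}

\begin{remark}[The joint step]\label{rem:joint}
The update of \citet{liu} moves $w$ using only the $w$-gradients of the deleted records, and the $O(m^2/n^2)$ bound in their Lemma~1 does not hold for it. For $f=w^2/2+wv-v^2/2+zv$, those gradients vanish at the saddle point, so $w$ is left unchanged. The solution is $w=-\bar z/2$, where $\bar z$ is the sample mean, and it can move by order $m/n$. A Newton step in both variables jointly restores the second-order error.
\end{remark}

\section{Conclusion}
Without convexity, certified minimax unlearning is strictly harder than certified unlearning for minimization. Its strong deletion capacity is $\Theta(\gamma^2n\log M/d)$, and selection among subsampled models attains it. With strong convexity-concavity and sub-Gaussian gradients, the exponent $1/4$ is optimal.

Our learners are not computationally efficient, and the lower bound of Section~\ref{sec:nc} is for black-box losses. For large $\delta$, our bounds on the deletion term of the weak risk differ by a factor of order $\log M\log n/\sqrt\epsilon$. The guarantee for Algorithm~\ref{alg:select} does not cover requests that depend on the learner's random choices. We have not determined the capacity under such requests for $O(1)$-Lipschitz convex-concave losses.

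\begin{thebibliography}{99}\small
\bibitem[Bassily et~al.(2023)]{bgm} R. Bassily, C. Guzm\'an, M. Menart. Differentially private algorithms for the stochastic saddle point problem with optimal rates for the strong gap. COLT, 2023.
\bibitem[Bernasconi et~al.(2026)]{bcch} M. Bernasconi, M. Castiglioni, A. Celli, A. Hollender. Min-max optimization requires exponentially many queries. arXiv:2605.13806, 2026.
\bibitem[Bourtoule et~al.(2021)]{sisa} L. Bourtoule et al. Machine unlearning. IEEE S\&P, 2021.
\bibitem[Cherapanamjeri et~al.(2025)]{space} Y. Cherapanamjeri, S. Garg, N. Rajaraman, A. Sekhari, A. Shetty. The space complexity of learning-unlearning algorithms. COLT, 2025.
\bibitem[Chung et~al.(2020)]{cglq} K.-M. Chung, S. Guo, Q. Liu, L. Qian. Tight quantum time-space tradeoffs for function inversion. FOCS, 2020.
\bibitem[Dinur and Nissim(2003)]{dn} I. Dinur, K. Nissim. Revealing information while preserving privacy. PODS, 2003.
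\bibitem[Dwork and Lei(2009)]{dworklei} C. Dwork, J. Lei. Differential privacy and robust statistics. STOC, 2009.
\bibitem[Dwork et~al.(2009)]{dnrrv} C. Dwork, M. Naor, O. Reingold, G. Rothblum, S. Vadhan. On the complexity of differentially private data release. STOC, 2009.
\bibitem[Dwork and Roth(2014)]{dr} C. Dwork, A. Roth. The algorithmic foundations of differential privacy. Foundations and Trends in Theoretical Computer Science, 2014.
\bibitem[Geng et~al.(2020)]{geng} Q. Geng, W. Ding, R. Guo, S. Kumar. Tight analysis of privacy and utility tradeoff in approximate differential privacy. AISTATS, 2020.
\bibitem[Guo et~al.(2020)]{guo} C. Guo, T. Goldstein, A. Hannun, L. van der Maaten. Certified data removal from machine learning models. ICML, 2020.
\bibitem[Hsu et~al.(2013)]{hru} J. Hsu, A. Roth, J. Ullman. Differential privacy for the analyst via private equilibrium computation. STOC, 2013.
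\bibitem[Huang and Canonne(2023)]{hc} Y. Huang, C. Canonne. Tight bounds for machine unlearning via differential privacy. Preprint, 2023.
\bibitem[Impagliazzo and Kabanets(2010)]{ik} R. Impagliazzo, V. Kabanets. Constructive proofs of concentration bounds. RANDOM, 2010.
\bibitem[Kremer et~al.(1999)]{knr} I. Kremer, N. Nisan, D. Ron. On randomized one-round communication complexity. Computational Complexity, 1999.
\bibitem[Liu et~al.(2022)]{lko} X. Liu, W. Kong, S. Oh. Differential privacy and robust statistics in high dimensions. COLT, 2022.
\bibitem[Liu et~al.(2023)]{liu} J. Liu, J. Lou, Z. Qin, K. Ren. Certified minimax unlearning with generalization rates and deletion capacity. NeurIPS, 2023.
\bibitem[McKelvey and Palfrey(1995)]{mp} R. McKelvey, T. Palfrey. Quantal response equilibria for normal form games. Games and Economic Behavior, 1995.
\bibitem[McSherry and Talwar(2007)]{mt} F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS, 2007.
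\bibitem[Radi\'c et~al.(2026)]{rss} L. Radi\'c, V. Singhal, A. Sanyal. Why forget-only unlearning needs memorization. arXiv:2610.10519, 2026.
\bibitem[Regehr et~al.(2026)]{rkl} M. Regehr, G. Kamath, A. Lowy. Near-optimal machine unlearning utility for smooth strongly convex losses. arXiv:2606.01527, 2026.
\bibitem[Sekhari et~al.(2021)]{sekhari} A. Sekhari, J. Acharya, G. Kamath, A. T. Suresh. Remember what you want to forget: Algorithms for machine unlearning. NeurIPS, 2021.
\bibitem[Steinhardt et~al.(2018)]{scv} J. Steinhardt, M. Charikar, G. Valiant. Resilience: A criterion for learning in the presence of arbitrary outliers. ITCS, 2018.
\bibitem[Ullah et~al.(2021)]{ullah} E. Ullah, T. Mai, A. Rao, R. Rossi, R. Arora. Machine unlearning via algorithmic stability. COLT, 2021.
\bibitem[Vershynin(2018)]{ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
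\bibitem[Zhang et~al.(2021)]{zhang} J. Zhang, M. Hong, M. Wang, S. Zhang. Generalization bounds for stochastic saddle point problems. AISTATS, 2021.
\end{thebibliography}

\appendix
\section{Additional Definitions and Supporting Lemmas}\label{app:facts}
\subsection{Standard Facts}
Facts (F1) and (F2) follow from Dudley's inequality and standard sub-Gaussian estimates \citep{ver}. For (F3), see \citet{geng} and \citet{dr}.
\begin{itemize}
\item[(F1)] Suppose that $|g(x;z)|\le1$ and that $g$ is $1$-Lipschitz in $x$ on a unit ball of $\R^d$, or on a product of two such balls. For $K$ i.i.d.\ samples, $\E\sup_x|\frac1K\sum_ig(x;z_i)-\E g(x;z)|\le C\sqrt{d/K}$.
\item[(F2)] Let $X_1,\dots,X_l\in\R^{2d}$ be independent with $\E e^{\langle u,X_i\rangle}\le e^{\|u\|^2/2}$. Then $\|\sum_iX_i\|\le C\sqrt{l(d+\log(1/\beta))}$ with probability $1-\beta$. Also, the expected maximum of $Q$ centered sub-Gaussian scalars with variance proxy $\varsigma^2$ is at most $\varsigma\sqrt{2\log Q}$.
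\item[(F3)] There is a truncated Laplace variable $\xi\in[-\Lambda,\Lambda]$ with $\xi\approx_{\epsilon/3,\delta/3}\xi+y$ whenever $|y|\le1$. Gaussian noise of standard deviation $3\Delta\epsilon^{-1}\sqrt{2\log(4/\delta)}$ gives the same guarantee for shifts of norm at most $\Delta$. Under adaptive composition, the parameters add.
\end{itemize}

\subsection{Ambiguous Deletions}
Both lower bounds use the following comparison. Let $\bar\D=(1-p)\D+p\D'$ with $p\le m/(2n)$. Put each index into $U$ independently with probability $p$. By Markov's inequality,
\begin{equation}\label{eq:half}
\Pr[|U|\le m]\ge1/2.
\end{equation}
Draw the records outside $U$ independently from $\D$. In the \emph{ordinary experiment}, draw those in $U$ from $\D$ as well. In the \emph{ambiguous experiment}, draw them from $\D'$, so that $S\sim\bar\D^n$. Let $\E_{\rm ord}$ and $\E_{\rm amb}$ denote expectations in the two experiments \emph{conditional on} $|U|\le m$.

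\begin{lemma}\label{lem:amb}
For a certified scheme and any $[0,1]$-valued function $h$ of its output,
\[
\E_{\rm ord}h\le8\,\E_{\rm amb}h+4\delta,\qquad \E_{\rm amb}h\le8\,\E_{\rm ord}h+4\delta.
\]
The weak and strong risks for $\D$ under $\E_{\rm ord}$ are at most the scheme's respective worst-case risks.
\end{lemma}
\begin{proof}
Couple the experiments to have the same $U$ and the same retained records, and condition on both datasets. Each output is $(\epsilon,\delta)$-close to the output of the same reference run. The defining inequalities extend to $h$ by integrating over its level sets. Applying them twice gives a factor $e^{2\epsilon}\le8$ and an additive term $(1+e^\epsilon)\delta\le4\delta$.

In the ordinary experiment, $U$ is independent of $S\sim\D^n$. The last claim follows by averaging over $U$, using convexity of $\Gap$ for the weak risk.
\end{proof}

\section{Missing Proofs in Section~\ref{sec:nc}}\label{app:nc}
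\subsection{Proof of Lemma~\ref{lem:close} (Closeness Upper Bound)}
We use the usual monotonicity argument for regularized saddle points \citep[cf.][]{zhang}. Let $\Phi$ and $\Phi'$ be the payoff matrices of $F_S$ and $F_{S\setminus U}$ on $\N\times\N$, and let $(\mu,\nu)$ and $(\mu',\nu')$ be the regularized equilibria. Up to constant vectors, $\tau\log\mu=-\Phi\nu$ and $\tau\log\nu=\Phi^\top\mu$, and likewise for the primed pair. Hence $\mathcal J=\mathcal J(\mu,\mu')+\mathcal J(\nu,\nu')$ satisfies
\begin{align*}
\tau\mathcal J&=-\langle\mu-\mu',\Phi\nu-\Phi'\nu'\rangle+\langle\nu-\nu',\Phi^\top\mu-\Phi'^\top\mu'\rangle\\
&=-\langle\mu-\mu',(\Phi-\Phi')\nu'\rangle+\langle\nu-\nu',(\Phi-\Phi')^\top\mu'\rangle\\
&\le\frac{2m}n\big(\|\mu-\mu'\|_1+\|\nu-\nu'\|_1\big)\le\frac{2m}n\sqrt{2\mathcal J}.
\end{align*}
The last line uses \eqref{eq:sens} and Pinsker's inequality. Since $\mathcal J$ adds over products, the lemma follows.\qed

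\subsection{Proof of Theorem~\ref{thm:cert} and the Upper Bounds in Theorem~\ref{thm:main}}
Changing the payoff by at most $\alpha$ everywhere changes the gap by at most $2\alpha$.

\partitle{Algorithm~\ref{alg:select}} The required pairs exist. To see this, take a mixed equilibrium of the listed records on $\N\times\N$, sample $K$ points from each side, and apply (F1). The state has $O(Qnd\log(3n))\le M$ bits by \eqref{eq:range}.

A list avoids $U$ with probability at least $(1-m/n)^K\ge e^{-2mK/n}\ge M^{-1/4}$. Thus some list avoids $U$ except with probability at most $\delta/n$. Given that one does, the first such list consists of $K$ independent uniform draws from $S\setminus U$. This is exactly the law of the list used by the reference run, which proves certification.

Apply (F1) to this list and to $S$, and use \eqref{eq:sens}. Even when $U$ depends on $S$, the strong risk is
\[
O\big(\sqrt{d/K}+\sqrt{d/n}+m/n\big)=O\big(\sqrt{d/n}+\sqrt\eta\big).
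\]
Here we used $\eta\ge m/n$, which holds because $d\ge\log M$.

\partitle{Algorithm~\ref{alg:logit}} Let $P,P'$ be the two output laws. By Lemma~\ref{lem:close}, $\mathcal J(P,P')\le\epsilon\delta$. Every term of $\mathcal J(P,P')=\sum(P-P')\log(P/P')$ is nonnegative, so
\[
\sum(P-e^\epsilon P')_+\le\sum_{P>e^\epsilon P'}(P-P')\le\mathcal J(P,P')/\epsilon\le\delta.
\]
The other direction is symmetric. Entropies lie in $[0,\log|\N|]$, so $(\mu_S,\nu_S)$ has empirical gap at most $2\tau\log|\N|+2/n$. By (F1) and convexity of $\Gap$, the weak risk is $O(\sqrt{d/n}+\tau d\log n)$.\qed

\subsection{Proof of the Lower Bounds in Theorem~\ref{thm:main}}
\subsubsection{The Hard Game}
Put
\[
k=\lceil160\log M\rceil,\qquad q=\frac{m}{2nk}.
\]
Let $b$ be the largest multiple of $k$ not exceeding $\min\{d/2,1/q\}$. By \eqref{eq:range}, $b\ge k$, and so $qb=\Theta(\min\{1,\eta\})$. Fix an integer $1\le J\le1/(qb)$, to be chosen at the end. Note that $J\le2n$, and put $\lambda=Jbq\le1$.

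An instance is specified by a sign matrix $\theta\in\{\pm1\}^{J\times b}$ and a \emph{key function} $\kappa:[J]\times\{\pm1\}^b\to\{1,\dots,M^3\}$. The population depends only on $\theta$, and the loss only on $\kappa$. Matrix norms $\|\cdot\|_1$ are entrywise.

\partitle{Records} Let $E_{ji}$ be the $J\times b$ matrix units. A record is $0$ or $\pm E_{ji}$. The population $\D_\theta$ gives probability $q$ to each $\theta_{ji}E_{ji}$ and probability $1-\lambda$ to $0$. Its mean is $\lambda P^*$, where $P^*=\theta/(Jb)$.

\partitle{Minimizing player} A strategy is a triple $r=(j,a,x)$ with $j\in[J]$, $a\in\{\pm1\}^b$ and $x\in\{0,\dots,M^3\}$. We call $j$ its \emph{mode} and $(j,a)$ its \emph{address}. It is \emph{valid} if $x=\kappa(j,a)$. Let $P_r$ be the matrix whose $j$th row is $a/b$ and whose other rows vanish, so that $\|P_r\|_1=1$.

\partitle{Maximizing player} Let $\mathcal H$ be a $4$-wise independent family of uniform signs in $\{\pm1\}^J$, with at most $(2J)^4$ members. Such a family is given by one output bit of a random polynomial of degree at most $3$ over a binary field with between $J$ and $2J$ elements. A strategy is a matrix $\Sigma=hs^\top$ with $h\in\mathcal H$ and $s\in\{\pm1\}^b$.

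\partitle{Payoff} For a record $Z$, put
\[
g(r,\Sigma;Z)=\langle\Sigma,\lambda P_r-Z\rangle+\mathbf1[r\text{ is not valid}].
\]
Then $|g|\le3$. By \eqref{eq:range}, each player has at most $2^d$ strategies.

\partitle{Smooth realization} A volume argument gives $2^d$ points in the ball of radius $1/2$ at pairwise distance at least $1/4$. Assign distinct such points $p_r$ to the minimizing strategies. Let $\chi$ be a fixed smooth function of the squared norm, with values in $[0,1]$, with $\chi(0)=1$, and with support in the ball of radius $1/10$. Its first three derivatives are bounded independently of $d$.

Fix a strategy $r_0$ with $x=0$; it is never valid. Let $\pi(w)$ give mass $\chi(w-p_r)$ to each $r\ne r_0$ and the remaining mass to $r_0$. Define $\pi'(v)$ in the same way, with any default maximizing strategy, and set
\[
f(w,v;Z)=c_1\,g(\pi(w),\pi'(v);Z).
\]
Near any point, at most one bump for each player is nonzero. Hence Assumption~\ref{ass:nc} holds for a small absolute constant $c_1$. For the same reason, \emph{a query to $f$ can be answered by testing the validity of one strategy}.

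Every pure strategy of the finite game is realized by a point. The gap of a pair of measures is therefore $c_1$ times the gap of the mixed strategies they induce through $\pi$ and $\pi'$. From now on we identify an output with these induced strategies.

\subsubsection{What an Accurate Output Must Contain}
Cut each row of $\theta$ into segments of $k$ entries. There are $Jb/k$ segments. For a segment $B$ in row $j$, let
\[
\mathcal G_B=\Big\{\text{valid }(j,a,x):\ \sum_{i\in B}a_i\theta_{ji}\ge k/4\Big\}.
\]
Write $\operatorname{avg}_B$ for the average over all segments.

\begin{lemma}\label{lem:cover}
Put $\alpha=c_1\lambda/\sqrt{3J}$. For every pair $(\mu,\nu)$, the gap under $\D_\theta$ satisfies
\[
\operatorname{avg}_B\min\{1,J\mu(\mathcal G_B)\}\ge\frac34-\frac{\Gap(\mu,\nu)}{\alpha}.
\]
\end{lemma}
\begin{proof}
For $y\in\R^J$ and uniform $h\in\mathcal H$, we have $\E\langle h,y\rangle^2=\|y\|_2^2$ and $\E\langle h,y\rangle^4\le3\|y\|_2^4$. H\"older's inequality gives $\E|\langle h,y\rangle|\ge\|y\|_2/\sqrt3\ge\|y\|_1/\sqrt{3J}$. So for a matrix $Y$ with columns $y_1,\dots,y_b$,
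\begin{equation}\label{eq:critic}
\max_\Sigma\langle\Sigma,Y\rangle=\max_{h\in\mathcal H}\sum_i|\langle h,y_i\rangle|\ge\frac{\|Y\|_1}{\sqrt{3J}}.
\end{equation}
Let $\theta_j$ be the $j$th row of $\theta$. The uniform mixture of the $J$ strategies $(j,\theta_j,\kappa(j,\theta_j))$ has population payoff $0$ against every $\Sigma$. Hence $\min_wF(w,\nu)\le0$. Put $P=\sum_{r\text{ valid}}\mu(r)P_r$. By \eqref{eq:critic} and $\lambda/\sqrt{3J}\le1$,
\begin{equation}\label{eq:gap}
\Gap(\mu,\nu)\ge\alpha\Big\|\sum_r\mu(r)P_r-P^*\Big\|_1+c_1\,\mu(\text{not valid})\ge\alpha\|P-P^*\|_1.
\end{equation}
For a segment $B$ in row $j$, let $\zeta_B=(Jb/k)\sum_{i\in B}\theta_{ji}P_{ji}$. The same expression with $P^*$ in place of $P$ equals $1$. Therefore $\operatorname{avg}_B|\zeta_B-1|\le\|P-P^*\|_1$.

Let $\mu_j$ be the total mass of the strategies of mode $j$. The definition of $\mathcal G_B$ gives $\zeta_B\le J\mu(\mathcal G_B)+J\mu_j/4$. It follows that
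\[
\min\{1,J\mu(\mathcal G_B)\}\ge1-|\zeta_B-1|-J\mu_j/4.
\]
The average of $J\mu_j$ over segments is $1$. Averaging and applying \eqref{eq:gap} completes the proof.
\end{proof}

\subsubsection{What the Unlearner Cannot Find}
Fix a segment $B$ in row $j$. Let $\D'$ be uniform on the $k$ records $-\theta_{ji}E_{ji}$ with $i\in B$, and put $p=kq/(1+kq)\le m/(2n)$. For $i\in B$, the mixture $\bar\D=(1-p)\D_\theta+p\D'$ gives the same probability $q/(1+kq)$ to $E_{ji}$ and to $-E_{ji}$. Thus \emph{$\bar\D$ does not depend on the signs $\theta_B$}. From now on, $\theta$ and $\kappa$ are independent and uniform, and expectations include them.

\begin{lemma}\label{lem:keys}
In the ambiguous experiment for $B$, the output satisfies $\E_{\rm amb}\,\mu(\mathcal G_B)\le16/M^2$.
\end{lemma}
\begin{proof}
By \eqref{eq:half}, it suffices to show that $\E[\mu(\mathcal G_B)\mathbf1\{|U|\le m\}]\le8/M^2$ without conditioning on $|U|\le m$.

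Fix $S$ and the entries of $\theta$ outside $B$. Then $\theta_B$ and $\kappa$ are still independent and uniform, and $\theta_B$ is independent of the pair consisting of $\kappa$ and the state. The request is a function of $\theta_B$: it lists the records equal to some $-\theta_{ji}E_{ji}$ with $i\in B$.

Fix a string $T\in\{0,1\}^M$. A \emph{trial} draws a fresh $\theta_B$ and fails at once if the resulting request has size greater than $m$. Otherwise it runs the unlearner with state $T$, allowing at most $M$ queries, and draws one strategy from the output $\mu$. It succeeds if that strategy lies in $\mathcal G_B$. We count this last check as one more validity test. Let $u(T,\kappa)$ be the success probability given $\kappa$. The expectation we wish to bound is at most $\E_\kappa\max_Tu(T,\kappa)$.

Run $M$ trials with the same $T$ and $\kappa$ and with otherwise independent randomness. All succeed with probability $\E_\kappa u(T,\kappa)^M$. After each trial, reveal to the analysis the keys of all addresses that it tested. Since $T$ is fixed, the unrevealed keys remain independent and uniform given the history. The next trial can succeed in only two ways.
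\begin{enumerate}
\item A previously revealed address $(j,a)$ satisfies $\sum_{i\in B}a_i\theta_{ji}\ge k/4$ for the fresh signs. There are at most $M(M+1)$ revealed addresses. By Hoeffding's inequality, this has probability at most $M(M+1)e^{-k/32}\le2/M^3$.
\item A test at a previously unrevealed address is positive. Fix the randomness of the trial and follow the execution in which all such tests are answered negatively. It contains at most $M+1$ guesses, which do not depend on the unrevealed keys. One of them is correct with probability at most $(M+1)/M^3\le2/M^2$.
\end{enumerate}
Hence $\E_\kappa u(T,\kappa)^M\le(4/M^2)^M$. By Jensen's inequality,
\[
\E_\kappa\max_Tu(T,\kappa)\le\Big(\sum_{T\in\{0,1\}^M}\E_\kappa u(T,\kappa)^M\Big)^{1/M}\le\frac8{M^2}.\qedhere
\]
\end{proof}

\subsubsection{Completing the Proof}
The ambiguous experiment depends on $B$, but the ordinary experiment is the same for all $B$. Note also that $128J/M^2\le1/8$ by \eqref{eq:range}.

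\partitle{Strong risk} For each $(\theta,\kappa)$, apply Lemma~\ref{lem:amb} to $h=\min\{1,J\mu(\mathcal G_B)\}$, and then average. Lemma~\ref{lem:keys} gives
\[
\E_{\rm ord}\min\{1,J\mu(\mathcal G_B)\}\le128J/M^2+4\delta\le1/4\quad\text{for every }B.
\]
By Lemma~\ref{lem:cover}, $\E_{\rm ord}\Gap\ge\alpha/2$. Some instance therefore has strong risk at least $\alpha/2=\Theta(qb\sqrt J)$. Taking $J=\lfloor1/(qb)\rfloor$ yields
\[
R^s(m)\ge c\sqrt{qb}\ge c'\min\{1,\sqrt\eta\}.
\]

\partitle{Weak risk} Take $J=\min\{\lfloor1/(qb)\rfloor,\lfloor1/(32\delta)\rfloor\}\ge1$. Applying Lemma~\ref{lem:amb} to $h=\mu(\mathcal G_B)$ gives
\[
J\,\E_{\rm ord}\,\mu(\mathcal G_B)\le128J/M^2+4J\delta\le1/4.
\]
For each $(\theta,\kappa)$, apply Lemma~\ref{lem:cover} to the mean output of the ordinary experiment on that instance. Averaging over instances shows that some instance has weak risk at least $\alpha/2$. Thus
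\[
R^w(m)\ge c\min\{\sqrt{qb},\,qb/\sqrt\delta\}\ge c'\min\{1,\sqrt\eta,\eta/\sqrt\delta\}.
\]
For the last two assertions of the theorem, note that every gap is at most $2$. Moreover, $\eta\ge d/n$ when $m\ge\log M$, and $\eta\ge\delta$ when $\delta\le m/n$.\qed

\subsection{Proof of Theorem~\ref{thm:cap} (Deletion Capacity)}
For $\gamma\le c$, the lower bounds show that strong risk at most $\gamma$ forces $\eta=O(\gamma^2)$. Likewise, weak risk at most $\gamma$ forces $\eta=O(\max\{\gamma^2,\gamma\sqrt\delta\})$.

Conversely, let $\gamma\ge C\sqrt{d/n}$. Algorithm~\ref{alg:select} has strong risk at most $\gamma$ when $m\le c\gamma^2n\log M/d$. Algorithm~\ref{alg:logit} has weak risk at most $\gamma$ when $m\le c\gamma\sqrt{\epsilon\delta}\,n/(d\log n)$.\qed

\section{Missing Proofs in Section~\ref{sec:sc}}
Under Assumption~\ref{ass:sc}, each $G_I$ is $1$-strongly monotone and $3$-Lipschitz. Its zero $x_I$ satisfies $\|a-x_I\|\le\|G_I(a)\|$ for every $a$. In particular, $\|x_I\|\le d$, and similarly $\|x^*\|\le d$. Moreover, $\|DG_I(a)^{-1}\|\le1$, so Taylor's theorem gives
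\begin{equation}\label{eq:newton}
\|a-DG_I(a)^{-1}G_I(a)-x_I\|\le\tfrac12\|G_I(a)\|^2.
\end{equation}
For a random output $x=(w,v)$,
\begin{equation}\label{eq:dist}
\tfrac12\E\|x-x^*\|^2\le\text{weak risk}\le\text{strong risk}\le\tfrac92\E\|x-x^*\|^2.
\end{equation}
The first inequality holds because the weak risk is at least $\E[F(w,v^*)-F(w^*,v)]$. The last holds because $\Gap(x)\le\frac12\|\nabla F(x)\|^2$.

\subsection{Proof of Theorem~\ref{thm:sc}(a)}
The stored real numbers are $O(d)$ in size, $n\ge d^2$, and $\rho\ge n^{-1/2}$. So $O(\log n)$ bits per number suffice to compute $\|g\|$ within $\rho/2$. They also suffice to compute the Newton point within $\rho^2$ whenever $\|g\|\le28\Lambda\rho$. The constants below allow for these errors.

\partitle{Certification} Put $S'=S\setminus U$. A witness for $S$ restricts to one for $S'$. A witness for $S'$ becomes one for $S$ when $U$ is added to its exceptional set. Hence $s(S')\le s(S)\le s(S')+m$, and the first tests of the two runs are $(\epsilon/3,\delta/3)$-close.

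Suppose the first test can pass in either run. Then both scores are at most $(2\Lambda+1)m$. Let $(a,E)$ and $(a',E')$ be the two witnesses. The set $I=[n]\setminus(U\cup E\cup E')$ has at least $n-t$ elements, so
\[
\|a-a'\|\le\|G_I(a)-G_I(a')\|\le2\rho.
\]
The computed values of $\|G_{S'}(a)\|$ and $\|G_{S'}(a')\|$ therefore differ by at most $7\rho$. The second tests are $(\epsilon/3,\delta/3)$-close.

If the second test can also pass in either run, both norms are at most $28\Lambda\rho$. By \eqref{eq:newton}, the two computed Newton points differ by at most $784\Lambda^2\rho^2+2\rho^2\le800\Lambda^2\rho^2$. The Gaussian mechanism and composition in (F3) complete the certificate.

\partitle{Risk} Note that $t\le n/2$. Apply (F2) to the gradients at $x^*$, summed over all of $S$ and over each of the at most $(n+1)^t$ subsets of size at most $t$. If the constant in $\rho$ is large enough, then $(x^*,\emptyset)$ is a witness with probability at least $1-n^{-3}$.

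On this event $s(S)=0$ and $\|G_{S'}(a)\|\le\rho$, so both tests pass. Whenever both pass, the Newton point is within $400\Lambda^2\rho^2$ of $x_{S'}$. An output of $0$ has squared error at most $d^2$. Consequently,
\[
\E\|x-x^*\|^2\le C\big(\E\|x_{S'}-x^*\|^2+d\sigma^2+d^2/n^3\big).
\]
For fixed $U$, we have $\E\|x_{S'}-x^*\|^2\le\E\|G_{S'}(x^*)\|^2\le4d/n$. For $U$ depending on $S$, the witness event bounds the same expectation by $\rho^2+4d^2/n^3$. Finally, $d\sigma^2=\widetilde O(d^3/n^2+dm^4/n^4)$, and $d^3/n^2\le d/n$. Now apply \eqref{eq:dist}.\qed

\subsection{Proof of Theorem~\ref{thm:sc}(b) and (c)}
\partitle{The loss} Put $k=\lceil\log_2(32M)\rceil\le d$, $N=\lfloor d/k\rfloor$, $q=m/(2nk)$ and $r=q/3$. We use $N$ disjoint blocks of coordinates $(w_j,v_j)\in\R^k\times\R$.

Fix a smooth radial function $\psi$ that equals $1$ near the origin and is supported in the unit ball. Fix a smooth, compactly supported $\varphi$ with $\varphi(y)=y$ on $[-1,1]$. A \emph{symbol} is either a pair $(i,s)\in[k]\times\{\pm1\}$ or a table $V:\{\pm1\}^k\to\{\pm1\}$. The corresponding block functions are
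\[
h_{(i,s)}(w_j,v_j)=-s\,w_{ji},\qquad
h_V(w_j,v_j)=\beta r^3\,\varphi\Big(\frac{v_j}r\Big)\sum_{a\in\{\pm1\}^k}V(a)\,\psi\Big(\frac{w_j-qa/2}{r}\Big).
\]
The centers $qa/2$ are at distance at least $3r$ from one another, so the bumps have disjoint supports. For a small absolute constant $\beta\le1$, the first three derivatives of every block function are bounded by $1$.

A record $z=(z^1,\dots,z^N)$ has one symbol for each block, and
\[
f(w,v;z)=\|w\|^2-\|v\|^2+\sum_{j=1}^Nh_{z^j}(w_j,v_j).
\]
The Hessian of the sum is block diagonal, so $f$ meets the conditions on the loss in Assumption~\ref{ass:sc}. This loss is fixed and known to both algorithms.

\partitle{The population} Choose independent uniform vectors $\theta_j\in\{\pm1\}^k$ and tables $V_j$. Under $\D$, the symbols of a record are independent. The $j$th equals $(i,\theta_{ji})$ with probability $q$ for each $i\in[k]$, and equals $V_j$ with the remaining probability $\pi=1-kq\ge1/2$. Thus
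\[
F(w,v)=\|w\|^2-\|v\|^2-q\sum_j\langle\theta_j,w_j\rangle+\pi\sum_jh_{V_j}(w_j,v_j).
\]
The gradient of $F$ vanishes at
\[
w_j^*=q\theta_j/2,\qquad v_j^*=\tfrac12\pi\beta r^2\,V_j(\theta_j),
\]
with all unused coordinates zero. Here we used that $\psi$ is flat at $0$ and that $|v_j^*|<r$. The block gradients are independent and have norm at most $1$, so Hoeffding's lemma gives the sub-Gaussian condition.

\partitle{Hiding one coordinate} Fix $j$. Let $\D'$ agree with $\D$ on the other blocks, and let its $j$th symbol be uniform on the pairs $(i,-\theta_{ji})$. With $p=kq/(1+kq)$, the mixture $\bar\D$ does not depend on $\theta_j$. No record drawn from $\D'$ contains $V_j$ in block $j$.

Consider the ambiguous experiment without conditioning on $|U|\le m$. Fix the parameters of the other blocks, the coins of both algorithms, and the dataset with each table in block $j$ replaced by a placeholder. Then $V_j$ and $\theta_j$ are still independent and uniform. The state is a function of $V_j$, and the request is a function of $\theta_j$. This is the index problem of one-way communication \citep{knr}.

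Let $y(T,a)\in\{\pm1\}$ be the sign of the output coordinate $v_j$ when the state is $T$ and $\theta_j=a$. Set $y(T,a)=0$ if the request has size greater than $m$. By (F2),
\[
\E\big[y(T(S),\theta_j)\,V_j(\theta_j)\big]\le\E\max_{T\in\{0,1\}^M}2^{-k}\sum_ay(T,a)V_j(a)\le\sqrt{\frac{2M\log2}{2^k}}\le\frac14.
\]
Average over what was fixed and use \eqref{eq:half}. Under $\E_{\rm amb}$, the correlation of the sign of $v_j$ with $V_j(\theta_j)$ is at most $1/2$. So the sign is wrong with probability at least $1/4$. By Lemma~\ref{lem:amb}, it is wrong in the ordinary experiment with probability at least $(1/4-4\delta)/8\ge1/64$.

A wrong sign implies $|v_j-v_j^*|\ge\beta r^2/4$. The ordinary experiment is the same for all $j$, so
\[
\E_{\rm ord}\|x-x^*\|^2\ge\frac N{64}\Big(\frac{\beta r^2}4\Big)^2\ge\frac{c\,dm^4}{n^4\log^5M}.
\]
Together with \eqref{eq:dist}, this proves (b). Part (c) follows by solving the bounds in (a) and (b) for $m$.\qed

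\partitle{The Lipschitz variant in Remark~\ref{rem:scope}} Suppose that $m\le n/d$. Let a record be either one pair $(i,s)$ in one block, with no term in the other blocks, or a list of $N$ tables. Give probability $q$ to the pair $(i,\theta_{ji})$ in block $j$, for each $i$ and $j$. Give the remaining probability $\pi=1-Nkq\ge1/2$ to $(V_1,\dots,V_N)$.

The formulas for $F$ and $x^*$ are unchanged. Table terms have gradient norm $O(\sqrt N r^2)=O(1)$. Hence $f$ is $O(1)$-Lipschitz on the product of unit balls, which contains $x^*$. Take $\D'$ uniform on the single-pair records $(i,-\theta_{ji})$ in block $j$. The rest of the proof applies without change.

\end{document}
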